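# From Typical Genotypes to Graded Typicality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A typicality classifier lets each of two populations judge a genotype separately, and then compares the verdicts. We ask how far this can be improved if each population may return one of $M$ arbitrary *grades*. The model has $n$ independent biallelic loci with known frequencies bounded away from 0 and 1, and errors are worst-case over pairs of populations.

Typical sets separate all pairs whose symmetrized Kullback–Leibler divergence is much larger than $\sqrt n$. We prove that below this scale no deterministic grading with bounded $M$ does asymptotically better than a coin toss. With a shared random seed there is an infinite sequence of thresholds. For divergence at least $n^\beta$, where $2^{-k-1}<\beta<2^{-k}$ and $k\ge1$, the best error is asymptotically between $M^{-1/k}/e$ and $17M^{-1/k}$. Coming within a fixed $\varepsilon<1/2$ of the Bayes error for every pair takes $\Theta(\log\log n)$ bits per population, with or without a seed. When there is a seed and one population may send a long report, we find the exact leading constant for the other.

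**Keywords:** typical genotypes, graded typicality, cross entropy criteria, classification, lower bounds

## 1 Introduction

> *Comparisons are odorous.* – W. Shakespeare.

[Tal et al., 2016] proposed assigning a genotype to a population by testing whether it is typical for that population. In such a test each population is consulted on its own and returns a single bit. The Bayes classifier also consults each population on its own, but asks for a real number, the log-probability. Their simulations show a marked gap between the two when the populations have similar entropy rates.

Could a better notion of typicality close this gap, or a few more levels between typical and non-typical? We answer these questions for arbitrary gradings, including those that have nothing to do with entropy.

### 1.1 The population model

Fix a cut-off $0<\delta<1/4$. A population $P$ is a product distribution on $\{0,1\}^n$ with frequencies $p_i\in[\delta,1-\delta]$, and $p(x)$ is the probability of genotype $x$. Information is measured in nats. The separation of two populations is

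$$J=J(P,Q)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P).$$

Write $R(x)=\ln p(x)-\ln q(x)$. Its means under $P$ and $Q$ are $\mu_P=\mathrm{KL}(P\|Q)$ and $\mu_Q=-\mathrm{KL}(Q\|P)$, which differ by $J$. Under either population (Appendix A.1),

$$\operatorname{Var}\ln p(X)\le n/\delta,\qquad \operatorname{Var}R(X)\le J/\delta. \tag{1}$$

The error $E(P,Q)$ of a classifier is its probability of naming the wrong source when each source has probability $1/2$. By (1) and Chebyshev's inequality, the Bayes error is at most $4/(\delta J)$.

### 1.2 Typical sets and the cross entropy criteria

The signed, unnormalized cross entropy criteria are

$$c_P=\mathbb E_Q[-\ln p(X)]-H(P),\qquad c_Q=\mathbb E_P[-\ln q(X)]-H(Q).$$

They satisfy $c_P+c_Q=J$. Suppose that $J\ge D$, and say $c_P\ge D/2$. Classify to $P$ exactly when $x$ lies in the typical set

$$\{x:\ |-\ln p(x)-H(P)|\le D/4\}. \tag{2}$$

By (1), the error is at most $16n/(\delta D^2)$. This is the cross entropy classifier of [Tal et al., 2016], except that the tolerance is fixed in advance rather than tuned to the pair. Like their error bound, this guarantee needs $J\gg\sqrt n$, whereas the Bayes classifier needs only $J\gg1$.

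### 1.3 Graded typicality

An *$M$-grade classifier* has three parts:

(a) a random seed $\omega$, independent of the genotype and of the pair;

(b) a grading $g_\omega(P,x)\in\{1,\dots,M\}$, defined for every population $P$;

(c) a decision rule, which sees $\omega$, both populations, and the two grades $g_\omega(P,x)$ and $g_\omega(Q,x)$.

The grade given by $P$ may not depend on $Q$, and the decision rule does not see $x$. There are no other restrictions. Errors are averaged over the seed.

The classifier is *seedless* if the grading does not depend on $\omega$. Thus (2) defines a seedless 2-grade classifier. In a *one-sided* $M$-grade classifier, the second population uses a separate grading $g'_\omega(Q,x)$ with up to $e^{\sqrt n}$ values. This is enough to report its empirical entropy to very high precision.

## 2 The resolution of graded classifiers

### 2.1 Seedless grades

Our first result shows that no bounded deterministic refinement of typicality improves the scale $\sqrt n$.

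**Theorem 1.** *Fix $M$ and let $D_n=o(\sqrt n)$. Every sequence of seedless $M$-grade classifiers satisfies*

$$\liminf_{n\to\infty}\ \sup_{J(P,Q)\ge D_n}E(P,Q)\ \ge\ \tfrac12 .$$

*On the other hand, for fixed $\beta,\varepsilon>0$, a seedless classifier with $O(\log n)$ grades has error at most $\varepsilon$ on all pairs with $J\ge n^\beta$.*

### 2.2 Seeded grades

A seed changes the picture. Let $\mathcal E_n(D,M)$ be the infimum, over $M$-grade classifiers, of the largest error on pairs with $J\ge D$.

**Theorem 2.** *Fix integers $k,M\ge1$, and suppose that $D_n/n^{1/2^{k+1}}\to\infty$ and $D_n/n^{1/2^{k}}\to0$. Then*

$$\frac1e\,M^{-1/k}\ \le\ \liminf_{n\to\infty}\mathcal E_n(D_n,M)\ \le\ \limsup_{n\to\infty}\mathcal E_n(D_n,M)\ \le\ 17\,M^{-1/k}.$$

The typical set is therefore the first step of a staircase. For a small fixed error $\varepsilon$ and large $n$:

| Separation $D$ | Grades necessary and sufficient |
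|---|---|
| $\gg n^{1/2}$ | 2 |
| between $n^{1/4}$ and $n^{1/2}$ | of order $1/\varepsilon$ |
| between $n^{1/8}$ and $n^{1/4}$ | of order $1/\varepsilon^2$ |
| between $n^{1/16}$ and $n^{1/8}$ | of order $1/\varepsilon^3$ |

For populations with small divergence $\eta$ per locus, these rows correspond to using many more than $\eta^{-2}$, $\eta^{-4/3}$, $\eta^{-8/7}$ and $\eta^{-16/15}$ loci. The Bayes classifier needs many more than $\eta^{-1}$.

### 2.3 Matching the Bayes classifier

Let

$$\Psi(\varepsilon)=\sup_{s>0}\Big[-s\varepsilon-\ln\frac{1-e^{-s}}{s}\Big]$$

be the lower-tail Cramér function of the uniform distribution on $[0,1]$. It is continuous and non-increasing on $(0,\infty)$, and positive for $\varepsilon<1/2$. The choice $s=1/\varepsilon$ gives

$$\Psi(\varepsilon)\ge\ln\frac1{e\varepsilon}. \tag{3}$$

Let $M_n(\varepsilon)$ be the least number of grades for which some classifier is within $\varepsilon$ of the Bayes error on *every* pair. Define $M_n^{\rm one}(\varepsilon)$ and $M_n^{\rm seedless}(\varepsilon)$ in the same way for the other two models.

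**Theorem 3.** *Fix $0<\varepsilon<1/2$. As $n\to\infty$,*

$$\ln M^{\rm one}_n(\varepsilon)=\big(\Psi(\varepsilon)+o(1)\big)\log_2\ln n,$$

$$\Psi(\varepsilon)-o(1)\ \le\ \frac{\ln M_n(\varepsilon)}{\log_2\ln n}\ \le\ \ln\lceil 8/\varepsilon\rceil+o(1),$$

*and $\ln M_n^{\rm seedless}(\varepsilon)=\Theta(\log\log n)$.*

By (3), the two constants in the second display differ by less than $\ln24$ for every $\varepsilon$.

## 3 Two perspectives on the thresholds

### 3.1 A phase perspective

The log-probabilities under $P$ and $Q$ may each fluctuate by order $\sqrt n$, but their difference fluctuates by only $O(\sqrt J)$. Suppose each population reports its log-probability modulo a random period much smaller than $J$ and much larger than $\sqrt J$. The common fluctuation cancels, and the two hypotheses predict different phase differences.

One period serves all divergences from about $D$ to about $D^2$. Repeated squaring produces the thresholds of Theorem 2, and about $\log_2\ln n$ periods cover all scales (Appendix A).

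### 3.2 A tree perspective

For the converse we build a tree of populations whose branch lengths grow by repeated squaring. Each segment of the trunk hides a symbol in the genotype. Populations beyond the segment cannot locate its loci, so their grades reveal almost nothing about the symbol.

Once the grade of the root is added, a good classifier can run a tournament between the candidate values of the symbol. That one grade must therefore carry fresh information about every segment (Appendix B). Theorem 1 combines the same hiding effect with a Ramsey argument (Appendix C).

## 4 Discussion

### 4.1 Earlier work

The closest results are the error bounds of [Tal et al., 2016] and the hypothesis testing lemma of [Colomer et al., 2024]. Both show that entropy-typical sets separate product distributions at the scale $\sqrt n$. That a *single* test, chosen without knowing the alternative, cannot go below this scale follows from the classical mixture argument [Ingster and Suslina, 2003]. That argument does not control two grades read jointly, and Theorem 2 shows that joint reading can pass the barrier.

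In communication-constrained testing, as studied by [Pensia et al., 2022] and [Kazemi et al., 2025], each encoder knows both hypotheses and sees part of the data. Here each encoder sees all the data and knows one hypothesis. Our setting is thus a simultaneous-message problem of number-on-forehead type [Babai et al., 2003]. We know of no earlier bounds for this testing problem with general gradings.

Several tools are borrowed:

- Reporting a number modulo a period is standard in coding with side information [Wyner and Ziv, 1976]. [Mayekar et al., 2020] use modulo and multiscale quantizers for mean estimation.
- The seed is removed by the method of [Newman, 1991].
- The chain rule in Appendix B follows the pattern of augmented indexing [Miltersen et al., 1998], including its large-alphabet form [Jayram and Woodruff, 2013].
- Lemma B.1.1 uses comparison with an erasure channel; see [Polyanskiy and Wu, 2017].
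- Ramsey theory has been used for multiparty lower bounds since [Chandra et al., 1983].

### 4.2 Scope

The lower bounds are worst-case statements. The hard pairs differ at a small fraction of loci, and we make no claim about frequencies drawn from a particular Beta model. Frequencies are assumed known throughout, so sampling noise is not treated.

Proposition A.2.1 uses linkage equilibrium only through (1). It therefore holds under any pattern of linkage disequilibrium that satisfies those variance bounds.

Two questions remain open: the exact constant for $M_n(\varepsilon)$, and the growth rate of the number of seedless grades needed at separation $n^\beta$, $\beta<1/2$. For a fixed error below $1/2$, Theorem 1 places that number between unbounded and $O(\log n)$.

## 5 Conclusion

Among bounded deterministic gradings, the typical set already attains the best possible scale of separation. Going further requires a seed or a growing number of grades. With a seed, each square root taken of the separation costs about $\log_2(1/\varepsilon)$ more bits, and order $\log\log n$ bits are necessary and sufficient to approximate the Bayes error.

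## A Appendix A: Constructions

### A.1 Variance bounds

Put $h_i=\ln\frac{p_i}{1-p_i}$ and $h_i'=\ln\frac{q_i}{1-q_i}$. Under either population,

$$\operatorname{Var}\ln p(X)\le\tfrac14\sum_i h_i^2\le\tfrac n4\ln^2(1/\delta)\le n/\delta .$$

Also $J=\sum_i(p_i-q_i)(h_i-h_i')$ and $|h_i-h_i'|\le2|p_i-q_i|/\delta$. Hence $\operatorname{Var}R\le\frac14\sum_i(h_i-h_i')^2\le J/\delta$. This proves (1). Note also that $J\le2n\ln(1/\delta)$.

### A.2 The phase classifier

Write $\|t\|$ for the distance from $t$ to the nearest integer.

**Proposition A.2.1.** *Let $m\ge8$ and $k\ge1$ be integers and put $\Lambda=4m^5/\delta$. If $D\ge2\Lambda$ and $n\le(D/\Lambda)^{2^{k+1}}$, there is a classifier with $2m^k$ grades whose error is at most $8/m$ whenever $J\ge D$.*

*Proof.* Set $D_1=D$ and $D_{j+1}=D_j^2/\Lambda$, so that $D_{k+1}\ge\Lambda\sqrt n$. The seed is a uniform $\zeta\in[0,1]$. Define the phases

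$$a_j(P,x)=\frac{\zeta\,m\ln p(x)}{D_j}\bmod 1\ \in[0,1),\qquad j=1,\dots,k.$$

The grade consists of the $k$ digits $\lfloor m\,a_j(P,x)\rfloor$ and the membership bit of (2), with $D_{k+1}$ in place of $D$.

If $J\ge D_{k+1}$, use the bit of the population with the larger criterion. The error is at most $16/(\delta\Lambda^2)\le1/m$.

Otherwise $D_j\le J<D_{j+1}$ for some $j\le k$. Define the targets $t_P=\zeta m\mu_P/D_j$ and $t_Q=\zeta m\mu_Q/D_j$. Their difference is $\zeta y$, where $y=mJ/D_j\ge m$. We use two facts.

(i) By (1), the event $|R(X)-\mu_{\rm source}|\le D_j/(2m^2)$ fails with probability at most $4m^4J/(\delta D_j^2)\le1/m$. This event does not involve $\zeta$. When it holds, $a_j(P,X)-a_j(Q,X)$ is within $1/(2m)$ of the correct target, modulo 1.

(ii) The variable $\zeta y\bmod1$ has density at most $\lceil y\rceil/y\le1+1/m$.

The two digits determine the phase difference with error less than $1/m$. Choose the target nearer to this estimate. On the event in (i), the choice is correct unless $\|\zeta y\|<3/m$. By (ii), the total error is at most $1/m+(1+1/m)\,6/m\le8/m$. □

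For the upper bound in Theorem 2, a coin toss suffices if $M^{1/k}<34$. Otherwise take $m=\lfloor(M/2)^{1/k}\rfloor\ge17$. Then $2m^k\le M$ and $8/m\le17M^{-1/k}$, and the hypotheses of the proposition hold for large $n$.

### A.3 Small divergences

To treat all pairs, take $D=2\Lambda$ and the least admissible $k$, so that $k=\log_2\ln n+O(1)$. Put $B=D+\sqrt{mD/\delta}$ and $m_0=2\lceil mB\rceil+3$. Add to the grade the *fine digit* $\lfloor m\ln p(x)\rfloor\bmod m_0$.

Suppose $J<D$. By (1), $|R(X)|\le B$ with probability at least $1-1/m$ under either source. In that case the fine digits determine the integer $\lfloor m\ln p(X)\rfloor-\lfloor m\ln q(X)\rfloor$, and we decide by its sign.

This rule agrees with the Bayes rule unless $|R|>B$ or $|R|<1/m$. The excess error is half the sum of $|p(x)-q(x)|$ over the genotypes where the rules disagree. Since $|p-q|\le|R|\max(p,q)$, it is at most $2/m$.

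Thus $2m_0m^k$ grades give excess error at most $8/m$ on every pair. Taking $m=\lceil8/\varepsilon\rceil$ proves the upper bound on $M_n(\varepsilon)$.

### A.4 Removing the seed

Fix $m$, let $n$ be large, and put $T=\lceil m^2\ln n\rceil$. The relevant values of $y$ lie in $[m,\,2mn\ln(1/\delta)]$, which contains $O(n)$ multiples of $1/m$. For each such multiple, (ii) gives $\Pr(\|\zeta y\|<4/m)\le9/m$.

Draw $T$ independent seeds. By Hoeffding's inequality, more than a fraction $10/m$ of them satisfy $\|\zeta y\|<4/m$ with probability at most $n^{-2}$. A union bound, followed by rounding $y$ down to a multiple of $1/m$, gives a fixed list $\zeta_0,\dots,\zeta_{T-1}$ with the following property. For every relevant real $y$, at most a fraction $10/m$ of the list has $\|\zeta_ty\|<3/m$.

Use the seed with index $t=\sum_ix_i\bmod T$, and include $t$ in the grade. The nontrivial Fourier coefficients of $t$ have modulus at most $(1-2\delta\sin^2(\pi/T))^{n/2}$. Its law is therefore within $1/m$ of uniform in total variation.

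The event in (i) does not involve the seed, so a union bound gives error at most $12/m$. The number of grades has been multiplied by $T$. With fixed $k$ this proves the second part of Theorem 1. Together with A.3 it proves the seedless upper bound in Theorem 3.

### A.5 The one-sided classifier

Fix $0<\varepsilon'<\varepsilon$ and a large $m$, and take $D$ and $k$ as in A.3. Add to the seed $M_1$ independent uniform points of $(\mathbb R/\mathbb Z)^k$.

The first population reports its typicality bit, its fine digit, and the index of the point $c$ minimizing $\sum_j\|c_j-a_j(P,x)\|$. The second reports its typicality bit and $\lfloor m\ln q(x)\rfloor$. The latter takes $O(n)$ values and determines each $a_j(Q,x)$ to within $1/(2m)$. Pairs with $J<D$ or $J\ge D_{k+1}$ are handled as before.

By translation invariance, the displacement $\Delta=c-a(P,X)$ is independent of $(\zeta,X)$. Its coordinates are exchangeable. For a single uniform point, the numbers $2\|c_j-a_j\|$ are independent and uniform on $[0,1]$. By Cramér's theorem, their average is at most $\varepsilon'$ with probability $\pi_k=e^{-k(\Psi(\varepsilon')+o(1))}$. Taking $M_1=\lceil k/\pi_k\rceil$ therefore gives

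$$\mathbb E\,2\|\Delta_j\|\le\varepsilon'+e^{-k}\quad\text{for every } j.$$

At level $j$, estimate the phase difference using $c_j$ and choose the nearer target. On the event in (i), the estimate is within $1/m$ of the correct target plus $\Delta_j$. An error then requires

$$\|\Delta_j\pm\zeta y\|\le\|\Delta_j\|+2/m,$$

where the sign depends only on the source. By (ii), the error is at most

$$\frac1m+\Big(1+\frac1m\Big)\Big(\varepsilon'+e^{-k}+\frac4m\Big),$$

which is below $\varepsilon$ for large $m$ and $n$. Letting $\varepsilon'\uparrow\varepsilon$ proves the upper bound on $M_n^{\rm one}(\varepsilon)$.

## B Appendix B: The lower bound with a seed

From now on alleles are coded by $\pm1$. For $0<\gamma\le1/2$ and $u\in\{\pm1\}^n$, let $P_u$ be the population with $\mathbb EX_i=\gamma u_i$. If $d(u,v)$ is the Hamming distance, then

$$J(P_u,P_v)=2\gamma\ln\frac{1+\gamma}{1-\gamma}\,d(u,v)\ \ge\ 4\gamma^2d(u,v). \tag{B.1}$$

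### B.1 Hidden loci

Write $f\pi$ for the law of $f(Y)$ when $Y\sim\pi$.

**Lemma B.1.1.** *Let $\pi$ be a product law on $\{\pm1\}^n$ with means $\beta_i\in[-\frac12,\frac12]$. Let $\pi'$ be a random product law whose means $\beta'_i$ are independent, take finitely many values in $[-\frac12,\frac12]$, and satisfy $\Pr(\beta_i'\ne\beta_i)\le s$. If $f$ takes at most $F$ values, then*

$$\mathbb E\,\mathrm{KL}(f\pi'\|f\pi)\le3s\ln F+\tfrac43ns^2 .$$

*Proof.* Draw $Y$ from $\pi'$. The pairs $(\beta_i',Y_i)$ are independent. The left side equals

$$I(\beta';f(Y))+\mathrm{KL}(\text{law of }f(Y)\,\|\,f\pi).$$

The law of $Y$ is a product with $|\mathbb EY_i-\beta_i|\le s$. By data processing and $\mathrm{KL}\le\chi^2$, the second term is at most $\sum_is^2/(1-\beta_i^2)\le\frac43ns^2$.

For the first term we may assume $\kappa=3s<1$. Bayes' rule gives $\Pr(\beta_i'\neq\beta_i\mid Y_i)\le\kappa$. Let $S$ contain each locus independently with probability $\kappa$, independently of $Y$. Then $\beta'$ can be generated from $(S,Y_S)$ and fresh randomness, by setting $\beta_i'=\beta_i$ outside $S$ and drawing from a suitable kernel inside $S$. Since the $Y_i$ are independent,

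$$I(\beta';f(Y))\le I(Y_S;f(Y)\mid S)\le\mathbb E\sum_{i\in S}I(Y_i;f(Y)\mid Y_{<i})=\kappa I(Y;f(Y))\le\kappa\ln F.\qquad\square$$

### B.2 Tournaments

**Lemma B.2.1.** *Let $\Theta$ be uniform on $\{1,\dots,N\}$, and let $Y$ determine a tournament on this set. Put $\lambda(\theta)=(\text{number of games lost by }\theta+\frac12)/N$. Then $I(\Theta;Y)\ge\Psi(\mathbb E\lambda(\Theta))$.*

*Proof.* Any $r$ players lose at least $\binom r2$ games in total, with equality for $r=N$. Hence the vector of losses is majorized by $(0,1,\dots,N-1)$, as in [Landau, 1953]. By Karamata's and Jensen's inequalities, for $s>0$,

$$\frac1N\sum_\theta e^{-s\lambda(\theta)}\le\frac1N\sum_{r=0}^{N-1}e^{-s(r+1/2)/N}\le\frac{1-e^{-s}}s .$$

The variational formula for relative entropy now gives

$$\mathrm{KL}(\text{law of }\Theta\text{ given }Y\,\|\,\text{uniform})\ge-s\,\mathbb E[\lambda(\Theta)\mid Y]-\ln\frac{1-e^{-s}}s .$$

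Average over $Y$ and optimize $s$. □

### B.3 A tree of populations

**Proposition B.3.1.** *Let $N\ge2$ and $k\ge1$ be integers, $D\ge1$, and $n\ge(N^{14}D)^{2^k}$. If a one-sided $M$-grade classifier has error at most $\varepsilon$ whenever $J\ge D$, then*

$$\ln M\ge k\big(\Psi(\varepsilon+2/N)-1/N\big).$$

*Proof.* Put $\gamma=1/(8N)$ and $K=N^7$. Define $\ell_1=KD$, $\ell_{j+1}=K\ell_j^2$, $\rho_j=\ell_j/n$ and $\rho_0=0$. The hypothesis says that $n\ge(K\ell_k)^2$. Consequently, for $1\le j\le k$,

$$\rho_k\le\frac1{K\sqrt n},\qquad \frac{n\rho_{j-1}^2}{\rho_j}\le\frac1K,\qquad \rho_1+\dots+\rho_j\le2\rho_j. \tag{B.2}$$

*The construction.* Take independent uniform variables $\Theta_1,\dots,\Theta_k\in\{1,\dots,N\}$ and $U\in\{\pm1\}^n$. Independently give each locus a label $L_i$ according to the table, where $1\le j\le k$ and $1\le b<a\le N$. Set $X_i=U_i\xi_i$. Given $(U,L,\Theta)$, the signs $\xi_i$ are independent with the stated means.

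| Label | Probability | Mean of $\xi_i$ |
|---|---|---|
| trunk $j$ | $\rho_j$ | $4\gamma\Theta_j$ |
| twig $(j,a,b)$ | $(2(a-b)-1)\rho_j$ | $-2\gamma(a+b)/(2(a-b)-1)$ |
| $0$ | the remainder, $1-\tau$ | $\gamma$ |

All means lie in $[-\frac12,\frac12]$, and $\tau\le2N^3\rho_k\le\frac14$.

Let $V_{j,a,b}$ be $U$ with its signs reversed on trunks $1,\dots,j$ and on twig $(j,a,b)$. Define

$$Z=(\omega,U,L),\qquad G_0=g_\omega(P_U,X),\qquad G_j=\big(g'_\omega(P_{V_{j,a,b}},X)\big)_{a>b}.$$

*Step 1: each comparison is close to a genuine classification problem.* Fix $j$ and $a>b$, and write $V=V_{j,a,b}$ and $t=2(a-b)\rho_j$. Condition on any value of $\Theta$ with $\Theta_j\in\{a,b\}$.

Compare $(U,V,X)$ with the following reference experiment. There $U$ is uniform, and $V$ reverses each sign of $U$ independently with probability $t$. The genotype is drawn from $P_U$ if $\Theta_j=a$, and from $P_V$ if $\Theta_j=b$.

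In both experiments the loci are i.i.d., and $U_i$ is uniform and independent of the pair $(\mathbf 1\{U_i\ne V_i\},\,U_iX_i)$. It suffices to compare the four probabilities of this pair.

Trunk $j$ and twig $(j,a,b)$ have total probability $t$. Their contribution to $\mathbb E\xi_i$ is

$$\rho_j\big(4\gamma\Theta_j-2\gamma(a+b)\big)=\begin{cases}+\gamma t,&\Theta_j=a,\\-\gamma t,&\Theta_j=b.\end{cases}$$

They therefore reproduce exactly the two reference probabilities with $U_i\ne V_i$, each of which is at least $\frac{15}{16}\rho_j$. The earlier trunks add at most $\frac32\rho_{j-1}$ to each.

The two reference probabilities with $U_i=V_i$ are at least $\frac14$, and each differs from the actual one by at most $\tau$.

Using $\mathrm{KL}\le\chi^2$ at each locus and (B.2), the divergence from the reference experiment is at most

$$n\Big(\frac{5\rho_{j-1}^2}{\rho_j}+8\tau^2\Big)\le\frac5{N^7}+\frac{32}{N^8}\le\frac1{N^2}.$$

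By Pinsker's inequality, the total variation distance is at most $1/N$.

In the reference experiment, $d(U,V)$ is binomial with mean at least $2\ell_1$. By Chebyshev's inequality it is at least $\ell_1$, except with probability $2/\ell_1\le1/(2N)$. When it is, (B.1) gives $J\ge N^5D/16\ge D$.

*Step 2: the grades predict $\Theta_j$.* For each $a>b$, run the classifier on $(P_U,P_{V_{j,a,b}})$. Declare $a$ the winner if it names the first population, and $b$ otherwise. This tournament is a function of $(Z,G_0,G_j)$. By Step 1,

$$\tfrac12\Pr(a\text{ loses to }b\mid\Theta_j=a)+\tfrac12\Pr(b\text{ loses to }a\mid\Theta_j=b)\le\varepsilon+\frac3{2N}.$$

Summing over pairs gives $\mathbb E\lambda(\Theta_j)\le\varepsilon+2/N$. By Lemma B.2.1,

$$I(\Theta_j;Z,G_0,G_j)\ge\Psi(\varepsilon+2/N). \tag{B.3}$$

*Step 3: without $G_0$ they do not.* Let $T_j=(Z,\Theta_{>j},G_{\ge j})$. Let $W$ be $U$ with its signs reversed on trunks $1,\dots,j$. Let $L'$ be $L$ with those trunk labels replaced by $0$. Then $W$ is uniform and independent of $(\omega,L,\Theta)$.

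Every $V_{l,a,b}$ with $l\ge j$ is a function of $(W,L')$. Hence, given $C=(\omega,W,L',\Theta_{>j})$, we have $G_{\ge j}=f(X)$ for a fixed function $f$. Its number of values $F$ satisfies $\ln F\le kN^2\sqrt n/2$.

Let $\pi'$ be the law of $X$ given $(Z,\Theta)$. Let $\pi$ be the product law with mean $\gamma W_i$ where $L_i'=0$, and with the means of $\pi'$ elsewhere. Then $\pi$ is determined by $C$.

Given $(C,\Theta)$, the means of $\pi'$ are independent. Each differs from the corresponding mean of $\pi$ with probability at most $2\rho_j/(1-\tau)\le3\rho_j$.

Now $\Theta_j$ is independent of $(Z,\Theta_{>j})$, and $f\pi$ is a function of $(Z,\Theta_{>j})$. Lemma B.1.1 therefore gives

$$I(\Theta_j;T_j)\le I(\Theta_{\le j};G_{\ge j}\mid Z,\Theta_{>j})\le\mathbb E\,\mathrm{KL}(f\pi'\|f\pi)\le\tfrac92kN^2\rho_j\sqrt n+12n\rho_j^2 .$$

Summing over $j$ and using (B.2),

$$\sum_{j=1}^kI(\Theta_j;T_j)\le\frac{9k}{N^5}+\frac{24}{N^{14}}\le\frac kN. \tag{B.4}$$

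*Step 4: the information adds up.* Reveal $Z,G_k,\Theta_k,G_{k-1},\Theta_{k-1},\dots$ in this order. By the chain rule,

$$\ln M\ge H(G_0)\ge\sum_{j=1}^kI(G_0;\Theta_j\mid T_j)=\sum_{j=1}^k\big[I(\Theta_j;G_0,T_j)-I(\Theta_j;T_j)\big].$$

Apply (B.3) and (B.4). □

### B.4 The lower bounds in Theorems 2 and 3

An ordinary classifier with $M\le e^{\sqrt n}$ grades is also a one-sided classifier. For larger $M$ the claimed bounds are trivial.

In Theorem 2, the hypothesis of Proposition B.3.1 holds for each fixed $N$ and all large $n$. If $\varepsilon>\liminf\mathcal E_n(D_n,M)$, then (3) gives

$$\ln M\ge k\Big(\ln\frac1{e(\varepsilon+2/N)}-\frac1N\Big).$$

Letting $N\to\infty$ yields $\varepsilon\ge M^{-1/k}/e$.

For Theorem 3, fix $N$ and $D$. A classifier within $\varepsilon$ of the Bayes error has error at most $\varepsilon+4/(\delta D)$ whenever $J\ge D$. The proposition applies with $k=\log_2\ln n-O(1)$, so

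$$\liminf_{n\to\infty}\frac{\ln M}{\log_2\ln n}\ge\Psi\Big(\varepsilon+\frac4{\delta D}+\frac2N\Big)-\frac1N .$$

Let $N,D\to\infty$. This proves all three lower bounds.

## C Appendix C: The lower bound without a seed

We prove the first part of Theorem 1. Two sets are *incomparable* if neither contains the other. An incomparable pair $\{z,z'\}$ corresponds to the two-dimensional subcube $\{z\cap z',z,z',z\cup z'\}$. The theorem of [Graham and Rothschild, 1971], for two-parameter sets over $\{0,1\}$, therefore reads as follows.

> For all $h$ and $c$ there is an $r$ with this property. For every $c$-colouring of the incomparable pairs of subsets of $\{1,\dots,r\}$, there are disjoint subsets $B_0,B_1,\dots,B_h$, with $B_1,\dots,B_h$ nonempty, such that all incomparable pairs among the sets $B_0\cup\bigcup_{l\in I}B_l$, $I\subseteq\{1,\dots,h\}$, have the same colour.

Fix $N\ge2$, and take $r$ for $h=4N$ and $c=(N+1)^{2M^2}$. Note that $r$ does not depend on $n$.

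### C.1 A cube of populations

Put $\gamma=1/2$, $\ell=2D_n+n^{1/4}$ and $\rho=\ell/n$, so that $n\rho^2\to0$. Independently label each locus by each of $1,\dots,r$ with probability $\rho$, and by $0$ otherwise. Take an independent uniform $U\in\{\pm1\}^n$.

For $z\subseteq\{1,\dots,r\}$, let $U_z$ be $U$ with its signs reversed on the loci whose label lies in $z$. Write $P_z=P_{U_z}$ and $g_z=g(P_z,X)$.

**Lemma C.1.1.** *For large $n$ there is a realization with both of the following properties.*

(a) *$J(P_z,P_{z'})\ge D_n$ whenever $z\ne z'$.*

(b) *If $w\triangle z$ and $z\triangle z'$ are disjoint, the laws of $(g_z,g_{z'})$ under $P_w$ and under $P_z$ are within $1/N$ in total variation.*

*Proof.* With probability tending to one, every nonzero label occurs at least $\ell/2$ times. Then (B.1) gives (a).

For (b), condition on $U_z$ and on the labels, after replacing those in $w\triangle z$ by $0$. This fixes $P_z$ and $P_{z'}$, and hence the function $x\mapsto(g_z,g_{z'})$. The means of $P_w$ remain independent, and each differs from that of $P_z$ with probability at most $2r\rho$. By Lemma B.1.1, the expected divergence between the two laws is at most

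$$12r\rho\ln M+6nr^2\rho^2\to0.$$

There are boundedly many triples $(w,z,z')$, so Markov's and Pinsker's inequalities finish the proof. □

### C.2 A pair that cannot be separated

Fix such a realization, and define the $M\times M$ matrices

$$\Gamma(z,z')_{ab}=P_z(g_z=a,\ g_{z'}=b).$$

Write $z<z'$ if $\min(z\triangle z')\in z'$. Colour each incomparable pair $z<z'$ by the matrices $\Gamma(z,z')$ and $\Gamma(z',z)$, with entries rounded down to multiples of $1/N$. The Graham–Rothschild theorem gives $B_0,\dots,B_{4N}$ with a common colour $(A^+,A^-)$. Number $B_1,\dots,B_{4N}$ in increasing order of their least elements.

Consider a path

$$z_1,\dots,z_N,\ z_*,\ z_{N+1},\dots,z_{2N}.$$

Each set on it consists of $B_0$ and one block from each pair $(B_{2l-1},B_{2l})$. Each of the $2N$ steps exchanges the blocks of a different pair:

- The step into $z_*$ replaces $B_2$ by $B_1$.
- The step out of $z_*$ replaces $B_3$ by $B_4$.
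- Every other step replaces some $B_{2l}$ by $B_{2l-1}$, with $l\ge3$.

These sets are pairwise incomparable, and

$$z_1<z_2<\dots<z_{2N}<z_* .$$

Draw $X$ from $P_{z_1}$. If $z$ precedes $z'$ on the path, Lemma C.1.1(b) applies with $w=z_1$. So the law of $(g_z,g_{z'})$ is entrywise within $2/N$ of $A^+$ if $z<z'$, and of $A^-$ if $z'<z$.

Fix grades $a$ and $b$. Let $\phi$ be the fraction of indices $s\le N$ with $g_{z_s}=a$, and let $\psi$ be the corresponding fraction for $s>N$. Expand $\mathbb E(\phi-\psi)^2$. Each off-diagonal probability is within $2/N$ of $A^+_{aa}\ge0$, and the off-diagonal signs sum to $-2N$. Hence

$$\mathbb E(\phi-\psi)^2\le\frac2N+\frac8N=\frac{10}N .$$

The set $z_*$ comes after the first half of the path and before the second, and it is larger than both in the order $<$. Therefore

$$\big|\mathbb E[\phi\,\mathbf 1\{g_{z_*}=b\}]-A^+_{ab}\big|\le\frac2N,\qquad\big|\mathbb E[\psi\,\mathbf 1\{g_{z_*}=b\}]-A^-_{ba}\big|\le\frac2N .$$

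By the Cauchy–Schwarz inequality, $|A^+_{ab}-A^-_{ba}|\le4/N+\sqrt{10/N}$.

Finally, the event $\{g_{z_1}=a,\ g_{z_2}=b\}$ has probability $\Gamma(z_1,z_2)_{ab}$ under $P_{z_1}$ and probability $\Gamma(z_2,z_1)_{ba}$ under $P_{z_2}$. These differ by at most $6/N+\sqrt{10/N}$. Every decision rule based on the two grades therefore has

$$E(P_{z_1},P_{z_2})\ge\frac12-\frac{M^2}4\Big(\frac6N+\sqrt{\frac{10}N}\Big),$$

although $J(P_{z_1},P_{z_2})\ge D_n$. This holds for all large $n$, and $N$ was arbitrary. □
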